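# A Sharp Threshold for Tensor Kernel Recovery in Discrete Spatio-Temporal Hawkes Processes on Large Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the tensor kernel in the discrete Hawkes model of Sheen, Zhu and Xie can be recovered from one trajectory of length $K$. The kernel entries range between zero and an upper bound, and the permitted sum of multi-rank is at least four. Let $\tau$ be the largest branching ratio that the entrywise bound allows. On every fixed, sufficiently large grid, the minimax squared error of the kernel has order $1/K$ when $\tau$ is below an explicit threshold, and stays bounded away from zero when $\tau$ is above it. The threshold is not the stability boundary $\tau=1$, where recovery of the base intensity fails. On an $n\times n$ grid it equals $n^2(1-x_n)/2$, where $x_n$ is the largest zero of the Legendre polynomial $P_{n-1}$. It tends to $j_0^2/4\approx1.4458$, where $j_0$ is the first positive zero of the Bessel function $J_0$. For fixed $\tau$ above this limit and large square grids, every estimator has a worst-case relative error bounded away from zero, however long the trajectory is.

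## 1 Introduction

Hawkes processes describe events that trigger further events, such as earthquakes, crimes and infections. Their intensity is the sum of a base rate and a contribution from the past. The kernel governing the second term records how locations influence one another, and it is usually the object of interest.

Sheen, Zhu and Xie [12] proposed a discrete model in which a translation-invariant kernel is stored as a tensor of low multi-rank. They maximize the likelihood under entrywise bounds and a tensor nuclear norm constraint. From a data-dependent inequality they report the rate $O(\ln K/\sqrt K)$ for the squared error. Their candidate set has no stability constraint, so it may contain kernels under which the counts grow exponentially. We ask what any estimator can achieve on this set.

Related guarantees exclude such growth. Juditsky et al. [5] consider Bernoulli observations, and Mark et al. [8] use saturated intensities. Davis and Kresin [3] obtain upper and lower bounds at the parametric scale, up to a logarithm, under uniform subcriticality. Miscouridou and Sulem [9] treat repeated spatio-temporal sequences with branching ratio below one.

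Growth has been studied in the theory of branching processes with immigration. For one type, Wei and Winnicki [14] showed that the offspring mean can be estimated in every regime, while the immigration mean cannot be estimated in the supercritical regime. Körmendi and Pap [6] treat positively regular critical processes with two types. Maaouia and Touati [7] treat supercritical multitype processes using offspring counts recorded by parent type. For vector autoregressions, repeated explosive roots can make least squares inconsistent, which Phillips and Magdalinos [11] address with instrumental variables.

The purpose of this paper is to locate the exact point, on large grids, at which kernel recovery becomes impossible. The obstruction is spatial. The kernel entry for the longest diagonal displacement is observed only through the influence of one corner on the opposite corner. If the first corner stays quiet while the second explodes, the entire trajectory carries finite information about this entry. We find the least entrywise bound that permits such a configuration. Below this bound, on large grids, we construct a convex estimator with squared error $O(1/K)$, uniformly over the subcritical, critical and supercritical kernels in the class.

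Section 2 describes the model, and Section 3 states the results. Section 4 gives the estimator, Section 5 evaluates the threshold, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model

### 2.1 Discrete Hawkes processes

Let $\Omega=\{0,\dots,n_1-1\}\times\{0,\dots,n_2-1\}$, where $n_1,n_2\ge2$, and let $N=n_1n_2$. The count vectors $Z_{1-p},\dots,Z_0$ are fixed and known, and we observe $Z_1,\dots,Z_K$. Given the history $\mathcal H_{k-1}$, the counts $Z_k(x)$, $x\in\Omega$, are independent Poisson variables with means

$$\lambda_k(x)=\Delta\Big(\mu_x+\sum_{l=1}^p\sum_{y\in\Omega}\mathcal G_{x_1-y_1+n_1,\;x_2-y_2+n_2,\;l}\,Z_{k-l}(y)\Big).$$

Here $\Delta>0$ is the bin volume and $\mathcal G\in\mathbb R^{(2n_1-1)\times(2n_2-1)\times p}$. In vector form, $\lambda_k=\nu+\sum_lM_lZ_{k-l}$ with $\nu=\Delta\mu$. Each $M_l$ is *Toeplitz*, meaning that its $(x,y)$ entry depends only on $y-x$.

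Put $\xi_k=Z_k-\lambda_k$, $X_k=(Z_{k-1};\dots;Z_{k-p})$ and $s_k=1+\|X_k\|_1$. Then

$$X_{k+1}=AX_k+\iota(\nu+\xi_k),\tag{1}$$

where $A$ is the companion matrix of $M_1,\dots,M_p$ and $\iota$ inserts a vector into the first block. We write $\rho(\cdot)$ for the spectral radius and $|\cdot|$ for the Euclidean or Frobenius norm.

### 2.2 Low-rank candidate sets

For $0<a_1<b_1$ and $b_2>0$, let

$$\mathcal B=\{\theta=(\mu,\mathcal G):\ a_1\le\mu_x\le b_1,\ \ 0\le\mathcal G_{ijl}\le b_2\}.$$

These are the entrywise constraints of [12] with lower kernel bound $a_2=0$. The multi-rank of $\mathcal G$ lists the ranks of its frontal slices after a discrete Fourier transform in $l$. Let $\mathcal B_\gamma\subseteq\mathcal B$ consist of the parameters whose multi-rank has sum at most $\gamma$. If all frontal slices of $\mathcal G$ are equal, this sum is their common rank.

Throughout, unless stated otherwise, $\Theta$ is any closed set with

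$$\mathcal B_4\subseteq\Theta\subseteq\mathcal B.\tag{2}$$

This covers $\mathcal B_\gamma$ for $\gamma\ge4$. It also covers the convex set $\mathcal D$ of [12], obtained from $\mathcal B$ by imposing $\|\mathcal G\|_{\rm TNN}\le b_2\sqrt{\gamma(2n_1-1)(2n_2-1)p}$, where the norm is the sum of the singular values of the transformed slices. By Cauchy–Schwarz, $\mathcal D$ satisfies (2) for $\gamma\ge4$ if the transform is unitary, and for $\gamma\ge4p$ if it is unnormalized.

### 2.3 Problem formulation

We study the minimax risks

$$R_K^{\mathcal G}(\Theta)=\inf_{\widehat{\mathcal G}}\sup_{\theta\in\Theta}\mathbb E_\theta|\widehat{\mathcal G}-\mathcal G|^2,\qquad R_K^{\mu}(\Theta)=\inf_{\widehat\mu}\sup_{\theta\in\Theta}\mathbb E_\theta|\widehat\mu-\mu|^2 .$$

Set $\kappa=\Delta pb_2$. The largest branching ratio $\rho(\sum_lM_l)$ in $\Theta$ is $\tau=N\kappa$, attained by the constant kernel.

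## 3 Theoretical guarantee

**Definition 1.** The threshold $\kappa_*=\kappa_*(n_1,n_2)$ is the smallest positive root of

$$Q(z)=\sum_{j\ge0}\binom{n_1-1}{j}\binom{n_2-1}{j}\Big(\frac{-z}{1-z}\Big)^j .$$

For $n_1=n_2=n$, we have $(1-z)^{n-1}Q(z)=P_{n-1}(1-2z)$, so $\kappa_*=(1-x_n)/2$. Lemma 3 shows that $N\kappa_*\to\tau_*:=j_0^2/4$ as $\min(n_1,n_2)\to\infty$.

**Theorem 1 (Recovery threshold).** *There is an absolute constant $n_0$ such that the following holds for every $p\ge1$ and every closed $\Theta$ satisfying (2). The implied constants may depend on everything except $K$.*

*(a) If $\kappa>\kappa_*$, then $R_K^{\mathcal G}(\Theta)\asymp1$. Moreover, $\mathcal B_4$ contains two parameters with the same $\mu$ such that no estimator of $\mathcal G$ is consistent at both.*

*(b) If $\kappa<\kappa_*$ and $\min(n_1,n_2)\ge n_0$, then $R_K^{\mathcal G}(\Theta)\asymp1/K$. For $\kappa<1/(N-1)$, this holds on every grid.*

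*(c) If $\kappa<1/N$, then $R_K^\mu(\Theta)\asymp1/K$. If $\kappa>1/N$, then $R_K^\mu(\Theta)\asymp1$.*

The two kernels in (a) differ in one entry. The next result shows that the loss extends to a fixed fraction of the tensor.

**Theorem 2 (Constant relative error).** *Fix $p,\Delta,a_1,b_1$ and $\tau>\tau_*$. Take $n_1=n_2=n$, $\kappa=\tau/n^2$ and zero initial counts. There is $c>0$ such that, for all sufficiently large $n$ and all $K$,*

$$R_K^{\mathcal G}(\mathcal B_3)\ \ge\ c\,b_2^2(2n-1)^2p\ =\ c\max_{\theta\in\mathcal B}|\mathcal G|^2 .$$

**Remark 1.** On large grids there are three phases. For $\kappa<1/N$, both $\mu$ and $\mathcal G$ are recoverable. For $1/N<\kappa<\kappa_*$, only $\mathcal G$ is recoverable, and its rate is unchanged. For $\kappa>\kappa_*$, neither is. The first phase and the failure for $\mu$ are the expected analogues of [3, 14]. The main contribution is the second transition and its exact location.

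**Remark 2.** The second transition requires that kernel entries be allowed to approach zero. If they are bounded below by some $a_2>0$, our proof gives $R^{\mathcal G}_K=O(1/K)$ on every grid whenever $N\kappa<3/2$.

The upper bound rests on two deterministic facts. First, on a large grid with $\kappa<\kappa_*$, a growing mode must reach all four corners (Lemma 5). The matrix columns indexed by these corners contain every entry of the kernel. Second, $N\kappa<3/2$ permits at most one nondecaying mode, whatever the memory depth (Lemma 6). Since $\tau_*<3/2$, it suffices to remove a single trend from the data.

Theorem 1 also settles the rate for the total loss used in [12], away from $N\kappa=1$.

**Corollary 1.** *On every grid and for every closed $\Theta$ satisfying (2), the minimax risk for $|\widehat\mu-\mu|^2+|\widehat{\mathcal G}-\mathcal G|^2$ has order $1/K$ if $N\kappa<1$, and order $1$ if $N\kappa>1$.*

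Thus the rate $\ln K/\sqrt K$ can be improved in the first case, and cannot hold over the whole candidate set in the second.

## 4 Algorithm

Let $K>2p$, $K'=K-p$ and $\Lambda_t=\sum_{k=1}^ts_k$. For vector sequences $a$ and $a'$, define

$$[a,a']=\sum_{k=1}^{K'}\frac{a_ka_k'^{\top}}{s_k}-\frac1{\Lambda_{K'}}\Big(\sum_{k=1}^{K'}a_k\Big)\Big(\sum_{k=1}^{K'}a'_k\Big)^{\top}.\tag{3}$$

This form is unchanged if $s_kv$, for a fixed vector $v$, is added to either argument. It therefore removes the dominant trend without estimating its direction. The weights $1/s_k$ follow [14], and older counts serve as instruments, as is usual in the method of moments.

**Algorithm 1.**

1. Form the instruments $U_k=(1;X_k;X_{k+p})$ for $1\le k\le K'$.
2. For a candidate $\theta'$, form the residuals $r_k(\theta')=Z_{k+p}-\lambda_{k+p}(\theta')$.
3. Return the kernel $\widehat{\mathcal G}$ of a measurable minimizer $\widehat\theta$ of $|[U,r(\theta')]|^2$ over $\theta'\in\Theta$.

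The objective is a convex quadratic, so this is a convex program when $\Theta=\mathcal B$ or $\mathcal D$. It attains the rate in Theorem 1(b).

## 5 Numerical examples

The following values are computed from the zeros of Legendre polynomials.

| Grid | $2\times2$ | $3\times3$ | $4\times4$ | $5\times5$ | $10\times10$ | limit |
|---|---|---|---|---|---|---|
| $\kappa_*$ | 0.5 | 0.2113 | 0.1127 | 0.0694 | 0.0159 | 0 |
| $N\kappa_*$ | 2 | 1.902 | 1.803 | 1.736 | 1.592 | 1.446 |

Theorem 1(a) applies to each of these grids, including the $4\times4$ and $5\times5$ grids used in [12]. We do not claim that they are large enough for the matching upper bound.

The $2\times2$ grid shows the mechanism. Cells $(0,1)$ and $(1,0)$ excite themselves and each other, and they explode once $2\kappa>1$. Cell $(1,1)$ receives from all cells and explodes with them. Cell $(0,0)$ receives only from itself, so its influence on $(1,1)$ is lost in growing Poisson noise.

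## 6 Conclusion

On large grids, we have determined the entrywise bound at which the minimax error of the tensor kernel jumps from order $1/K$ to order one. It lies strictly beyond the stability boundary, and a multi-rank restriction with $\gamma\ge4$ does not move it. Our constant $n_0$ comes from a compactness argument and is not explicit. We leave open the kernel risk at $\kappa=\kappa_*$, the base intensity risk at $\kappa=1/N$, and whether maximum likelihood attains the optimal rate in the middle phase.

## 7 Appendix

### 7.1 The extremal kernel

Order $\Omega$ coordinatewise. Let $T_*(x,y)=0$ if $y\ge x$ and $y\ne x$, and let $T_*(x,y)=1$ otherwise. The next computation is an inversion of Cartier–Foata type [2]. The function $J_0$ arises in the same way when counting pairs of permutations with no common rise [1].

**Lemma 3.** *We have $\rho(T_*)=1/\kappa_*\ge2$. Moreover, $N\kappa_*\to\tau_*$ as $\min(n_1,n_2)\to\infty$.*

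*Proof.* Write $T_*=\mathbf 1\mathbf 1^\top-P$, where $P$ is the nilpotent matrix of the strict order. Then

$$\det(I-zT_*)=1-z\mathbf 1^\top(I+zP)^{-1}\mathbf 1=\sum_{m\ge0}(-z)^m\,\#\{\text{chains with }m\text{ elements}\}.$$

The least element $0$ contributes a factor $t=1-z$. A chain avoiding $0$ is a sequence of nonzero increments. With $\Gamma=1/((1-X)(1-Y))$, the number of such chains with $m$ elements is the coefficient of $X^{n_1-1}Y^{n_2-1}$ in $\Gamma(\Gamma-1)^m$. Now

$$\sum_m(-z)^m\Gamma(\Gamma-1)^m=\frac1{(1-tX)(1-tY)+tzXY}=\sum_j\frac{(-tzXY)^j}{((1-tX)(1-tY))^{j+1}}.$$

Extracting the coefficient gives $\det(I-zT_*)=(1-z)^{n_1+n_2-1}Q(z)$. Two incomparable cells give an all-ones principal submatrix, so $\rho(T_*)\ge2$. The first claim follows from the Perron–Frobenius theorem.

Finally, $Q(\tau/N)\to\sum_j(-\tau)^j/j!^2=J_0(2\sqrt\tau)$ locally uniformly. The limit is positive on $[0,\tau_*)$ and changes sign at $\tau_*$. ∎

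To prove that $T_*$ is extremal, we first treat a continuous problem. Let $\mathbb S=[0,1]^2$, with interior $\mathbb S^\circ$.

**Lemma 4.** *Let $\eta:[-1,1]^2\to[0,1]$ be measurable. Let $g\ge0$ be continuous on $\mathbb S$ and not identically zero, with*

$$rg(x)=\int_{\mathbb S}\eta(y-x)g(y)\,dy\qquad(x\in\mathbb S).$$

*If $g(0)=g(s)=0$ for some $s$ with $\max(s_1,s_2)\ge1/2$, then $r^2\le965/2048$.*

*Proof.* Let $S=\{g=0\}$. Let $H$ be the set of Lebesgue density points of $\{\eta>0\}$, which differs from that set by a null set. The equation and the continuity of $g$ give

$$t\in S,\quad h\in H,\quad t+h\in\mathbb S^\circ\quad\Longrightarrow\quad t+h\in S.\tag{4}$$

We claim that if also $-h\in H$, then $S$ contains the whole rectangle $Q_h=\mathbb S^\circ\cap(\mathbb S^\circ-h)$. For small $v\neq0$, each of $H$ and $v-H$ fills more than half of the ball with center $h$ and radius $|v|$. Choose $h'$ in this ball and in both sets. Applying (4) to $h'$ and then to $v-h'$ shows that $t+v\in S$ whenever $t+v\in\mathbb S^\circ$. The same argument applies at every point of $S\cap Q_h$. Hence $S\cap Q_h$ is nonempty, open and closed in $Q_h$, which proves the claim.

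Put $a(x,y)=\frac12(\eta(y-x)+\eta(x-y))$, so that

$$r\int g^2=\iint a(x,y)g(x)g(y).\tag{5}$$

By the claim, for each $t\in S$ and almost every pair with $g(x)g(y)>0$,

$$y-x\in\pm(\mathbb S-t)\quad\Longrightarrow\quad a(x,y)\le\tfrac12.\tag{6}$$

The pairs with $y-x\in[0,u]\times[0,u']$ have measure $W(u)W(u')$, where $W(u)=u-u^2/2$. The same formula holds in the other quadrants. Let $E_0=[0,\frac14)^2$ and $E_1=(\frac34,1]^2$.

*Case 1: some $t\in S$ lies outside $E_0\cup E_1$.* By symmetry assume $t_1\ge t_2$. Then there is $u\in[\frac14,\frac34]$ with $t_2\le u\le t_1$. Apply (6) at $0$ and at $t$. It covers the displacements in $\pm[0,1]^2$ and in $\pm([-u,0]\times[0,1-u])$. Moreover,

$$W(u)W(1-u)=\tfrac14u(1-u)\big(2+u(1-u)\big)\ge\tfrac{105}{1024}.$$

The uncovered pairs thus have measure at most $\frac12-\frac{105}{512}=\frac{151}{512}$. Cauchy–Schwarz in (5) gives

$$r^2\le\tfrac14+\tfrac34\cdot\tfrac{151}{512}=\tfrac{965}{2048}.$$

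*Case 2: $S\subseteq E_0\cup E_1$.* Then $s\in E_1$. If $h\in H\cap(0,1)^2$, all its positive multiples in $\mathbb S^\circ$ lie in $S$. If $h$ were in $E_0$, its first multiple outside $E_0$ would lie in $(0,\frac12)^2$, which is impossible. So $h\in E_1$.

Similarly, suppose $-h\in H$ with $h\in(0,\frac34)^2$. Then $s-h\in S$, and the progression $s-jh$ rules out $s-h\in E_1$. So $s-h\in E_0$, which forces $h\in(\frac12,\frac34)^2$.

Let $a_0(x,y)$ be the indicator that $x$ and $y$ are incomparable, and let $a_1=a(1-a_0)$. The two restrictions above give

$$\iint a_1\le\Big(\frac1{32}\Big)^2+\frac14-\Big(\frac{15}{32}\Big)^2+\Big(\frac3{32}\Big)^2=\frac{41}{1024}.$$

By (5), $r$ is at most the top eigenvalue of the symmetric kernel $a_2=a_0+a_1\in[0,1]$. This kernel is invariant under applying $x\mapsto\bar x=(1,1)-x$ to both arguments. It therefore has a nonnegative top eigenfunction invariant under this reflection. Consequently,

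$$r^2\le\iint\Big(\frac{a_2(x,y)+a_2(x,\bar y)}2\Big)^2\le\iint\Big(\frac{a_0(x,y)+a_0(x,\bar y)}2\Big)^2+2\iint a_1 .$$

For independent uniform $x,y$, the four signs of $y_i-x_i$ and $1-y_i-x_i$, $i=1,2$, are independent and fair. So $a_0(x,y)$ and $a_0(x,\bar y)$ are independent fair bits. We obtain $r^2\le\frac38+\frac{82}{1024}<\frac{965}{2048}$. ∎

**Lemma 5.** *Let $\min(n_1,n_2)$ be sufficiently large. Let $T$ be a Toeplitz matrix with entries in $[0,1]$, and suppose $Tw=\varrho w$ with $w\ge0$, $w\ne0$ and $\varrho>1/\kappa_*$. Then $w$ is positive at all four corners of $\Omega$.*

*Proof.* Suppose there are counterexamples with $\min(n_1,n_2)\to\infty$. After reflecting coordinates and rescaling, assume $w(0)=0$ and $\max w=1$. Write $T(x,y)=\eta(y-x)$.

There is $h\in\Omega\setminus\{0\}$ with $\eta(h)>0$, since otherwise $T\le T_*$, contrary to Lemma 3. The eigenvector equation then forces $w$ to vanish at every multiple of $h$ in $\Omega$. The last multiple $s$ satisfies $2s_i\ge s_i+h_i\ge n_i$ for some $i$.

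Extend $w$ and $\eta$ by zero, and put $\delta(y)=w(y+e_1)-w(y)$. Let $\delta_*$ be the maximum of $|\delta(x)|$ over $x$ with $x,x+e_1\in\Omega$. Since $\sum_y\delta(y)=0$, every such $x$ satisfies

$$\varrho|\delta(x)|=\Big|\sum_h\eta(h)\delta(x+h)\Big|\le\tfrac12\sum_y|\delta(y)|\le\tfrac12N\delta_*+n_2 .$$

Since $\liminf\varrho/N\ge1/\tau_*>1/2$, we get $\delta_*\le C/n_1$. The analogous bound holds in the second direction.

Rescale $w$ and $\eta$ to step functions on $\mathbb S$ and $[-1,1]^2$. Along a subsequence, the former converge uniformly to a Lipschitz function $g$ with maximum one. We may also assume that the latter converge weak-$*$ in $L^\infty$, that $\varrho/N\to r\ge1/\tau_*$, and that the rescaled points $s$ converge. The eigenvector equation passes to the limit because translation is continuous in $L^1$. Lemma 4 now gives $r^2\le965/2048<0.472$. This contradicts $1/\tau_*^2=16/j_0^4>0.478$. ∎

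### 7.2 At most one nondecaying mode

**Lemma 6.** *If $\theta\in\mathcal B$ and $N\kappa<3/2$, then $A$ has at most one eigenvalue of modulus at least one, counted with algebraic multiplicity.*

*Proof.* Put $b=\Delta b_2$ and $\vartheta=3/(2p)$, so that $bN<\vartheta$. Let $f(i)=1-i^2/p^2$. Define symmetric weights by

$$\omega(u,u')=\sum_{i=u+1}^{u+p-u'}\Big(\vartheta f(i)+\frac{\vartheta^2}4\Big),\qquad0\le u\le u'\le p.$$

They vanish when $u'=p$ and are positive otherwise. Summing the squares gives, with $y=u/p$,

$$f(u)-\omega(0,u)=(1-y)\Big[\frac12\Big(y-\frac3{4p}\Big)^2+\frac{6p-1}{32p^2}\Big]\ge0.\tag{7}$$

Number the blocks of $X\in\mathbb R^{Np}$ by $u=0,\dots,p-1$. Let $m_u^+$ and $m_u^-$ be the sums of the positive and negative parts of block $u$, and set

$$\Psi(X)=\sum_{u,u'=0}^{p-1}\omega(u,u')\,m_u^+m_{u'}^- .$$

Suppose the first block of $AX$ has $N^+$ positive and $N^-$ negative entries, and put $\alpha^\pm=bN^\pm$. Its positive and negative masses are at most $\alpha^\pm\sum_um_u^\pm$. The other blocks of $AX$ are shifts of those of $X$. Hence $\Psi(AX)$ is at most the bilinear form in $m^+,m^-$ with coefficients

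$$\omega(u+1,u'+1)+\alpha^+\omega(0,u'+1)+\alpha^-\omega(u+1,0)+\alpha^+\alpha^-\omega(0,0).$$

For $u\le u'$, inequality (7) and $\alpha^++\alpha^-\le bN$ bound this coefficient by

$$\omega(u+1,u'+1)+\vartheta f(u+1)+\frac{(bN)^2}4=\omega(u,u')-\frac{\vartheta^2-(bN)^2}4 .$$

The case $u\ge u'$ is symmetric. Thus $\Psi(AX)\le(1-\epsilon)\Psi(X)$ for some $\epsilon\in(0,1)$ and all $X$.

Suppose the real spectral subspace for the eigenvalues of modulus at least one has dimension at least two. It contains some $X\ne0$ with $\mathbf 1^\top X=0$, and then $\Psi(X)>0$. On this subspace $A$ is invertible, and $|A^{-k}X|$ grows at most polynomially. Therefore $\Psi(X)\le(1-\epsilon)^k\Psi(A^{-k}X)\to0$, a contradiction. ∎

### 7.3 Upper bounds in Theorem 1

Choose $n_0$ so that Lemma 5 applies and $N\kappa_*<3/2$ whenever $\min(n_1,n_2)\ge n_0$. Under either hypothesis of Theorem 1(b), we have $N\kappa<3/2$ and the following property.

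> **(C)** If $\theta\in\Theta$ has $\rho=\rho(A)\ge1$, then the first block $w$ of the Perron vector of $A$ is positive at the four corners.

Indeed, $w\neq0$ and $w=\sum_l\rho^{-l}M_lw$. So $w$ is an eigenvector, with eigenvalue $1/\kappa$, of a Toeplitz matrix with entries in $[0,1]$. If $\kappa<\kappa_*$ and the grid is large, Lemma 5 applies. If $\kappa<1/(N-1)$, then $w$ has no zero entry, since a zero entry would force $1/\kappa\le N-1$. Property (C) also holds if all kernel entries are positive. We will use only compactness of $\Theta$, (C) and $N\kappa<3/2$, so the proof covers Remark 2.

By compactness, it suffices to bound the risk of Algorithm 1 uniformly for $\theta$ in some neighborhood in $\Theta$ of each $\theta_0\in\Theta$. Write $Y=O_*(t)$ if $\|Y\|_{L^q}\le C_qt$ for every finite $q$, uniformly in this neighborhood and in the time indices. By Hölder's inequality, such bounds can be multiplied.

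Since $\lambda_k(x)\le Cs_k$, the Poisson moments give $\mathbb E[|\xi_k|^q\mid\mathcal H_{k-1}]\le C_qs_k^{q/2}$. Also $s_{k+1}\le C(s_k+|\xi_k|)$. Hence

$$s_{k+j}/s_k=O_*(1),\qquad\xi_{k+j}/\sqrt{s_k}=O_*(1),\qquad0\le j\le p.\tag{8}$$

Let $m_*=\max_{t\le K}|\sum_{k=1}^t\xi_k|$.

**Lemma 7.** *For $\theta$ in a small neighborhood of $\theta_0$, there is a bounded vector $v=v(\theta)$ such that $Y_k=X_k-s_kv$ satisfies*

$$Y_k/\sqrt{s_k}=O_*(1),\qquad\Big|\sum_{k=1}^{K'}Y_k\Big|\le C(K+m_*).$$

*If $\rho(A(\theta_0))<1$, then $v=0$. Otherwise $Av=\rho v$ with $\rho\ge1/2$, and the first block of $v$ is at least $c>0$ at each corner.*

*Proof.* In the first case put $v=\varphi=0$. In the second case, Lemma 6 shows that the Perron root at $\theta_0$ is simple and that all other eigenvalues lie in the open unit disc. Near $\theta_0$, the Perron root $\rho$ therefore has continuous nonnegative right and left eigenvectors $v,\varphi$ with $\mathbf 1^\top v=\varphi^\top v=1$. The claim about the corners follows from (C).

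In both cases let $\Pi=I-v\varphi^\top$. For a suitable norm and a small neighborhood, $\|A\Pi\|\le\alpha<1$. Fix $\beta\in(\alpha,1)$. In the second case, shrink the neighborhood so that $\rho\ge(1+\beta)/2$.

Put $u_k=1+\varphi^\top X_k$ and $V_k=\Pi X_k$. Then

$$s_k=u_k+\mathbf 1^\top V_k,\qquad Y_k=V_k-(1+\mathbf 1^\top V_k)v,\qquad V_{k+1}=A\Pi V_k+\Pi\iota(\nu+\xi_k).$$

Unrolling the recursion and summing over $k$ gives $|\sum_{k\le K'}V_k|\le C(K+m_*)$. This proves the second bound.

For the first bound, let

$$\chi_k=1+|\xi_k|/\sqrt{s_k}+|\varphi^\top\iota\xi_k|/\sqrt{u_k}.$$

Conditionally on the past, $\varphi^\top\iota Z_k$ is a sum of independent Poisson variables with bounded nonnegative weights. Its mean is at most $\mathbb E[u_{k+1}\mid\mathcal H_{k-1}]\le Cu_k$. Its cumulants are thus $O(u_k)$, and $\chi_k=O_*(1)$.

Using $s_k\le u_k+C\|V_k\|$ and the arithmetic-geometric mean inequality,

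$$\|V_{k+1}\|\le\alpha\|V_k\|+C\chi_k\sqrt{s_k}\le\beta\|V_k\|+C\chi_k^2\sqrt{u_k}.$$

Likewise, (1) gives

$$u_{k+1}\ge\tfrac{1+\beta}2u_k-\chi_k\sqrt{u_k}\ge\beta u_k-C\chi_k^2 .$$

Iterating the last inequality and using $u_k,\chi_k\ge1$, we get $u_{k-j}\le C\beta^{-j}u_k\sum_{i=1}^j\chi_{k-i}^2$. Therefore

$$\frac{\|V_k\|}{\sqrt{u_k}}\le C+C\sum_{j=1}^{k-1}\beta^{j/2}\chi_{k-j}^2\Big(\sum_{i=1}^j\chi_{k-i}^2\Big)^{1/2}=O_*(1).$$

Since $u_k\le Cs_k$, the first bound follows. ∎

**Lemma 8.** *We have $m_*(K+m_*)/\Lambda_{K'}=O_*(\sqrt K)$.*

*Proof.* By (8), $\Lambda_K/\Lambda_{K'}=O_*(1)$, so we may replace $\Lambda_{K'}$ by $\Lambda_K\ge K$. Let $F_i=\{2^iK\le\Lambda_K<2^{i+1}K\}$ for $i\ge0$. Apply the Doob and Rosenthal inequalities [4] to the martingale with increments $\xi_k1\{\Lambda_k<2^{i+1}K\}$. For $q\ge2$ they give

$$\mathbb E[m_*^q1_{F_i}]\le C_q(2^iK)^{q/2}.$$

Summing over $i$ yields $\mathbb E(Km_*/\Lambda_K)^q\le C_qK^{q/2}$.

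Next, $\mathbb Es_k\le e^{Ck}$ implies $\mathbb P(F_i)\le\min(1,e^{CK}2^{-i})$. By Cauchy–Schwarz,

$$\mathbb E(m_*^2/\Lambda_K)^q\le C_q\sum_i\mathbb P(F_i)^{1/2}\le C_qK\le C_qK^{q/2}.\qquad∎$$

**Upper bound for the random terms.** By (1),

$$U_k=s_kv'+R_k+\sum_{i=0}^{p-1}\Phi_i\xi_{k+i},\qquad\Phi_i=(0;\,0;\,A^{p-1-i}\iota).$$

Here $v'$ is a fixed vector, and $R_k$ is an affine function of $Y_k$ with bounded coefficients. The term $s_kv'$ drops out of (3). With $\Phi_p=0$, we claim that for $0\le j\le p$,

$$[\xi_{\cdot+j},U]=K'L_j\Phi_j^\top+O_*(\sqrt K),\qquad L_j=\frac1{K'}\sum_{k=1}^{K'}\frac{\operatorname{diag}(\lambda_{k+j})}{s_k}.\tag{9}$$

The remainder from the first term of (3) is a fixed linear combination of the sums

$$\sum_k\frac{\xi_{k+j}R_k^\top}{s_k},\qquad\sum_k\frac{\xi_{k+j}\xi_{k+i}^\top-1\{i=j\}\operatorname{diag}(\lambda_{k+j})}{s_k}.$$

These are martingales for the filtrations $\mathcal H_{k+j}$ and $\mathcal H_{k+\max(i,j)}$, respectively. Their increments are $O_*(1)$ by (8) and Lemma 7, so Burkholder's inequality [4] bounds them by $O_*(\sqrt K)$. The second term of (3) is at most $Cm_*(K+m_*)/\Lambda_{K'}$ by Lemma 7. Lemma 8 completes the proof of (9).

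**Lower bound for the signal.** Let $y$ be a corner and $0\le j<p$. Put

$$\zeta_k=\Big(1+|Y_k|+\sum_{i<p}|\xi_{k+i}|\Big)\Big/\sqrt{s_k}=O_*(1).$$

If $v\ne0$, then (1) gives $|\lambda_{k+j}-s_k\rho^{j+1}\iota^\top v|\le C\zeta_k\sqrt{s_k}$. If $v=0$, then $s_k\le C\zeta_k\sqrt{s_k}$. In both cases $s_k\le C\lambda_{k+j}(y)+C\zeta_k\sqrt{s_k}$.

Since $\lambda_{k+j}(y)\ge\Delta a_1$, it follows that $s_k\le C\lambda_{k+j}(y)(1+\zeta_k^2)$. Jensen's inequality gives

$$\frac1{L_j(y,y)}\le\frac C{K'}\sum_{k=1}^{K'}(1+\zeta_k^2)=O_*(1).\tag{10}$$

**Combining the bounds.** Put $D_l=\widehat M_l-M_l$, and define the bounded random matrix $D$ by

$$DU_k=r_k(\theta)-r_k(\widehat\theta)=\widehat\nu-\nu+\sum_lD_lZ_{k+p-l},$$

where $D=(\widehat\nu-\nu,\,0,\,D_1,\dots,D_p)$. Minimality of $\widehat\theta$ and (9) with $j=p$ give

$$|[U,U]D^\top|\le2\,|[U,\xi_{\cdot+p}]|=O_*(\sqrt K).$$

For $0\le j<p$, the innovation $\xi_{k+j}$ is a linear function of $U_k$ with bounded coefficients not depending on $k$. Hence $[\xi_{\cdot+j},U]D^\top=O_*(\sqrt K)$. By (9) and (10), each corner column of $D\Phi_j$ is $O_*(K^{-1/2})$.

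The companion structure gives $D\Phi_{p-l}=D_l+\sum_{l'<l}D_{l'}B_{l,l'}$ with bounded matrices $B_{l,l'}$. Every entry of the Toeplitz matrix $D_l$ occurs in one of its four corner columns. Induction on $l$ therefore yields

$$\widehat{\mathcal G}-\mathcal G=O_*(K^{-1/2}).$$

This proves the upper bound in (b). The horizons $K\le2p$ are covered by boundedness of $\Theta$.

If $\kappa<1/N$, then $\rho(A)<1$ throughout $\Theta$. Lemma 7 gives $s_k=O_*(1)$, and so $m_*=O_*(\sqrt K)$. The estimator $K^{-1}\sum_k(Z_k-\sum_l\widehat M_lZ_{k-l})$ of $\nu$ then has error $O_*(K^{-1/2})$. This proves the upper bound in (c).

### 7.4 Lower bounds in Theorem 1

We use Assouad's lemma in the following form [13, Theorem 2.12]. If laws are indexed by $\{0,1\}^m$ and neighboring laws have Kullback–Leibler divergence at most $C$, then every estimator has worst-case Hamming risk at least $me^{-C}/4$. For our model, the chain rule and $\ln x\le x-1$ give

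$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\sum_{k\le K}\sum_x\mathbb E_\theta\frac{(\lambda_k(x)-\lambda'_k(x))^2}{\lambda'_k(x)},\tag{11}$$

where $\lambda'$ is the intensity under $\theta'$, evaluated on the same history.

Take $\mathcal G=0$ and $\mu\equiv a_1$. Raising all entries of either $\mathcal G$ or $\mu$ by $\min(b_2,b_1-a_1)/\sqrt K$ keeps (11) bounded. The case $m=1$ of Assouad's lemma gives both lower bounds of order $1/K$. For the bounds of order one we use two standard martingale arguments.

**Lemma 9.** *If $\rho=\rho(A)>1$, then $\inf_k\rho^{-k}s_k>0$ with positive probability.*

*Proof.* Let $\varphi\ge0$ be a left Perron vector. Its first block is nonzero, since otherwise the companion structure would force $\varphi=0$. So $\varphi^\top\iota\nu>0$. By (1), the means of $\rho^{-k}\varphi^\top X_k$ increase to a finite positive limit. The centered sequence is a martingale whose increments have variance at most $C\rho^{-2k}\mathbb E\varphi^\top X_{k+1}=O(\rho^{-k})$. Thus $\rho^{-k}\varphi^\top X_k$ converges almost surely and in $L^2$ to a limit with positive mean. Finally, $s_k\ge\max(1,c\,\varphi^\top X_k)$. ∎

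The next lemma is a version of the criterion of Kabanov, Liptser and Shiryaev [10].

**Lemma 10.** *Suppose $\lambda_k'\ge\lambda_k$ on every history, and $\sum_{k,x}(\lambda'_k(x)-\lambda_k(x))^2/\lambda_k(x)<\infty$ with positive $\mathbb P_\theta$-probability. Then the sum of the two error probabilities of any test between $\theta$ and $\theta'$ is bounded away from zero, uniformly in $K$.*

*Proof.* The log-likelihood ratio is

$$\ell_K=\sum_{k\le K,\,x}\xi\ln\frac{\lambda'}\lambda-\sum_{k\le K,\,x}\Big(\lambda'-\lambda-\lambda\ln\frac{\lambda'}\lambda\Big).$$

The assumed series bounds the predictable variation of the first sum. It also bounds the second sum, whose terms are nonnegative. So $\ell_K$ has a finite limit with positive probability. The least sum of error probabilities is $\mathbb E_\theta\min(1,e^{\ell_K})$. It is nonincreasing in $K$, and its limit is positive by Fatou's lemma. ∎

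**Part (c).** Let $\kappa>1/N$ and $\mathcal G\equiv b_2$. Then $\rho(A)>1$ and $\lambda_k(x)\ge cs_k$. Lemmas 9 and 10 apply to $\mu\equiv a_1$ and $\mu'\equiv b_1$.

**Part (a).** Choose $\kappa'\in(\kappa_*,\min(\kappa,1))$ and put $b'=\kappa'/p$. Let $\theta'$ have $\mu\equiv a_1$ and $M_l=b'T_*$ for every $l$. Let $x^*=(n_1-1,n_2-1)$, and obtain $\theta$ by setting the entry $(x^*,0)$ of each $M_l$ to zero. No other entry has this displacement, so the matrices remain Toeplitz.

As a function of $h=y-x$, the common slice of $\theta'$ is proportional to

$$1-1\{h_1\ge0\}1\{h_2\ge0\}+1\{h=0\}.$$

It has rank at most three, and the deletion adds at most one. Hence $\theta,\theta'\in\mathcal B_4$.

Row $0$ of $T_*$ has no nonzero off-diagonal entry, so the deletion leaves the spectrum unchanged. Under $\theta$ we have $\rho(\sum_lM_l)=\kappa'/\kappa_*>1$, and therefore $\rho=\rho(A)>1$.

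The counts at cell $0$ form a scalar Poisson autoregression with total coefficient $\kappa'<1$, so they have bounded second moments. With $o_k=\sum_lZ_{k-l}(0)$, it follows that $\sum_k\rho^{-k}o_k^2<\infty$ almost surely. The two intensities differ only at $x^*$, where

$$\lambda'_k-\lambda_k=b'o_k,\qquad\lambda_k=\Delta a_1+b'(s_k-1-o_k).$$

On the event of Lemma 9, the series in Lemma 10 converges. So no estimator is consistent at both parameters, and the risk is bounded away from zero. Upper bounds of order one hold because $\Theta$ is bounded. This completes the proof of Theorem 1, and Corollary 1 follows from parts (b) and (c). ∎

### 7.5 Proof of Theorem 2

Constants in this proof do not depend on $n$ or $K$. On a $q\times q$ grid, the matrix $(1\{\mathbf j\not\ge\mathbf i\})_{\mathbf i,\mathbf j}$ equals $T_*-I$ and has spectral radius $\varrho_q=1/\kappa_*(q,q)-1$. By Lemma 3 we can fix $q$, and then $0<\epsilon<1/(5q)$, such that

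$$\tau\varrho_q(1/q-5\epsilon)^2>1.\tag{12}$$

**The kernels.** Let $m=\lfloor\epsilon n\rfloor$ and $b=\Delta b_2=\tau/(pN)$. For $\sigma\in\{0,1\}^{\{1-n,\dots,m-n\}}$, take $\mu\equiv a_1$ and $M_l(x,y)=b\,\eta_\sigma(y-x)$ for all $l$, where

$$\eta_\sigma(h)=\begin{cases}0,&h_1,h_2>-m,\\ \sigma_{h_1},&h_1,h_2\le m-n,\\ 1,&\text{otherwise.}\end{cases}$$

This slice is the all-ones matrix minus two matrices of rank at most one, so the parameter lies in $\mathcal B_3$.

Cells in $S_0=\{0,\dots,m-1\}^2$ receive no excitation, and their counts are independent Poisson variables with mean $\Delta a_1$. The entries depending on $\sigma$ have their sources in $S_0$ and their targets in $S_1=\{n-m,\dots,n-1\}^2$. Flipping one coordinate of $\sigma$ changes each intensity in $S_1$ by $b$ times a sum of at most $pm$ counts from $S_0$. This change has $L^4$ norm at most $C/n$.

**Growth.** Take a $q\times q$ array of adjacent squares of side $\lfloor n/q\rfloor$ in $\Omega$, and remove a margin of width $2m$ from each. For large $n$, the remaining blocks have side at least $n(1/q-5\epsilon)$. For every $\sigma$, each cell of block $\mathbf j$ excites, with coefficient $b$, all of $S_1$ and all of every block $\mathbf i$ with $\mathbf j\not\ge\mathbf i$.

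The block totals $\bar Z_k(\mathbf i)$ are conditionally independent Poisson variables with means at least

$$cN+\frac\tau p\Big(\frac1q-5\epsilon\Big)^2\sum_{l=1}^p\sum_{\mathbf j\not\ge\mathbf i}\bar Z_{k-l}(\mathbf j).$$

By (12), the companion matrix of this fixed recursion has spectral radius greater than one. Let $\varphi\ge0$ be a left Perron vector. Put $u_k=N+\varphi^\top\bar X_k$, where $\bar X_k$ stacks the previous $p$ vectors of block totals.

Given $\mathcal H_{k-1}$, the variable $u_{k+1}$ has mean $e_k\ge\rho'u_k$ for a fixed $\rho'>1$, and variance at most $Ce_k$. The identity

$$\frac1u=\frac1e-\frac{u-e}{e^2}+\frac{(u-e)^2}{e^2u}$$

and the bound $u_{k+1}\ge N$ give $\mathbb E[1/u_{k+1}\mid\mathcal H_{k-1}]\le(1+C/N)/(\rho'u_k)$. Thus, for large $n$ and a fixed $\alpha<1$,

$$\mathbb E(N/u_k)^2\le\mathbb E(N/u_k)\le\alpha^{k-1}.$$

**Information.** For every $\sigma$ and every $x\in S_1$,

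$$\lambda_k(x)\ge\Delta a_1+b\|\bar X_k\|_1\ge c\,u_k/N.$$

By (11) and Cauchy–Schwarz, neighboring parameters have divergence at most

$$C\,\frac{m^2}{n^2}\sum_{k\ge1}\alpha^{(k-1)/2}\le C.$$

The squared distance between two of the kernels is $pmb_2^2$ times their Hamming distance. Rounding an estimate to the nearest of these kernels and applying Assouad's lemma gives $R_K^{\mathcal G}(\mathcal B_3)\ge c\,pm^2b_2^2$. Since $m=\lfloor\epsilon n\rfloor$, the theorem follows. ∎

## References

[1] L. Carlitz, R. Scoville and T. Vaughan. Enumeration of pairs of permutations. *Discrete Mathematics* 14, 1976.

[2] P. Cartier and D. Foata. *Problèmes combinatoires de commutation et réarrangements.* Lecture Notes in Mathematics 85, Springer, 1969.

[3] L. Davis and C. Kresin. Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730, 2026.

[4] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

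[5] A. Juditsky, A. Nemirovski, L. Xie and Y. Xie. Convex parameter recovery for interacting marked processes. arXiv:2003.12935, 2020.

[6] K. Körmendi and G. Pap. Statistical inference of 2-type critical Galton–Watson processes with immigration. arXiv:1502.04900, 2015.

[7] F. Maaouia and A. Touati. Identification of multitype branching processes. *Annals of Statistics* 33, 2005.

[8] B. Mark, G. Raskutti and R. Willett. Network estimation from point process data. arXiv:1802.04838, 2018.

[9] X. Miscouridou and D. Sulem. Posterior concentration in spatio-temporal Hawkes processes. arXiv:2601.03719, 2026.

[10] Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev. On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik* 33, 1977.

[11] P. C. B. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive roots. *Econometric Theory* 29, 2013.

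[12] H. Sheen, X. Zhu and Y. Xie. Tensor kernel recovery for discrete spatio-temporal Hawkes processes. arXiv:2011.12151, 2020.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[14] C. Z. Wei and J. Winnicki. Estimation of the means in the branching process with immigration. *Annals of Statistics* 18, 1990.
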